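# Performance of Real-Time Forecasts Against Principal Component Regression in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare forecasts made in real time with the in-sample fit of principal component regression (PCR) on the full sample of $T$ periods. The data are an arbitrary sequence with a bounded target. We construct a generalized ridge rule whose cumulative regret is bounded by an explicit functional of the sample eigenvalue paths. For a wide range of eigenvalue profiles and sufficiently many predictors, this functional is the minimax regret up to absolute constants.

Suppose the $K$-th eigenvalue grows linearly, explains a share of about $1/r$ of the variance, and needs about $m$ periods to overtake the final $(K+1)$-th eigenvalue, where $160K\le r\le m\le T/2$. Then the minimax regret is of order $\sqrt{rm}\log(T/m)$. It can therefore be logarithmic in any dimension, even when most of the variance is idiosyncratic. In the one-component case we show that neither recursively estimated PCR nor ridge regression with a fixed penalty attains this rate.

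**Keywords:** principal component regression, oracle inequality, minimax regret, individual sequences

## 1 Introduction

PCR compresses many predictors into a few components and regresses the target on them. It is the basis of diffusion index forecasting (Stock and Watson, 2002). Brownlees, Guðmundsson and Wang (2026), henceforth BGW, analyse it without a model for the target. They prove an oracle inequality for stationary mixing data under tail conditions, and they ask which learning rate is optimal. This paper drops the probability model altogether and finds the optimal rate for the problem that remains.

In each period $t=1,\dots,T$ the forecaster sees $x_t\in\mathbb R^p$, announces $\hat y_t$, and then sees $y_t\in[-1,1]$. Let $\mu_1(t)\ge\mu_2(t)\ge\dots$ be the eigenvalues of $S_t=\sum_{s\le t}x_sx_s'$. The PCR coefficient $\hat\theta_t$ minimizes $\sum_{s\le t}(y_s-x_s'\theta)^2$ over the span of $K$ leading eigenvectors of $S_t$. Define

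$$
\mathrm{Reg}(\theta)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-x_t'\theta)^2,\qquad \mathrm{Reg}_K=\mathrm{Reg}(\hat\theta_T).
$$

Thus $\mathrm{Reg}_K/T$ is the gap between the out-of-sample error of the forecaster and the in-sample error of PCR. The benchmark chooses both its components and its coefficients with hindsight.

Classical sequential bounds use only that $\hat\theta_T$ lies in a ball. They give regret of order $\sqrt{rT}$, where $1/r$ is the variance share of the $K$-th component. We show that the benchmark can be much easier to match than the ball. Under the linear growth condition of Assumption 2, the worst-case regrets are as follows, subject to the parameter restrictions in the results cited.

| Rule | Order of worst-case regret | Result |
|---|---|---|
| Ridge with any fixed penalty, $K=1$ | at least $\sqrt{rT}$ | Proposition 1 |
| Recursive PCR, $K=1$ | $m\log(T/m)\log(rT/m)$ | Theorem 3 |
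| Best possible, attained by rule (2) | $\sqrt{rm}\,\log(T/m)$ | Corollary 1 |

Theorems 1 and 2, the main results, do not require linear growth.

Three lines of earlier work are relevant. The first is the statistical theory of PCR, which includes BGW, Hucker and Wahl (2023), Bai and Ng (2023), Kim et al. (2026) and Zhao (2026). Agarwal et al. (2023) allow adaptively collected predictors, but keep a linear model with random noise. All of these results rest on probability models.

The second is sequential regression. Our rule has the form of the forecaster of Vovk (2001) and Azoury and Warmuth (2001), with a time-varying penalty as in Orabona, Crammer and Cesa-Bianchi (2015). Adding artificial curvature in each period is an idea of Bartlett, Hazan and Rakhlin (2007). The new point is that curvature in the directions discarded by PCR is almost free. Spectrum-dependent bounds such as those of Luo et al. (2016) and Jézéquel, Gaillard and Rudi (2019) depend on the comparator through its norm and do not exploit this.

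The third concerns maximal inequalities. Our analysis of recursive PCR uses the Rademacher–Menshov dyadic argument and the logarithmic growth of the truncated Hilbert matrix (Kwapień and Pełczyński, 1970). Price and Xun (2024) use a related dyadic argument to estimate an eigenvector from an adversarial stream.

Section 2 sets up the framework and Section 3 states the results. Section 4 proves the upper bound, Section 5 gives extensions and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Notation, Preliminaries and Assumptions

We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. We set $S_0=0$ and $\mu_j=0$ for $j>p$. Clipping means projecting on $[-1,1]$, which never increases the loss.

Let $\mathcal V$ be a $K$-dimensional subspace with orthonormal basis $V$ and projector $P$. Put $f_t=V'x_t$ and $u_t=(I-P)x_t$. The arrays $\mathbf X_t,\mathbf F_t,\mathbf U_t,\mathbf y_t$ stack the first $t$ observations as rows. For $b>0$, call $\mathcal V$ **$b$-admissible** if $\|\mathbf U_T\|^2\le b$. The leading eigenspace of $S_T$ is $b$-admissible whenever $b\ge\mu_{K+1}(T)$.

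An admissible subspace may depend on the whole sample. The first lemma shows that the past nevertheless confines it to a known ellipsoid.

**Lemma 1.** *If $\mathcal V$ is $b$-admissible, then for every $t$:*

*(i) $\mu_{K+1}(t)\le b$ and $\mathbf F_t'\mathbf F_t\succeq(\mu_K(t)-b)I$;*

*(ii) $\theta'(S_t+bI)^{-1}\theta\le4\|\theta\|^2/(\mu_K(t)+b)$ for all $\theta\in\mathcal V$.*

The difficulty of a data set is measured by

$$
r_k=\frac{\max\{\operatorname{tr}S_t:\ 0\le t\le T,\ \mu_K(t)\le2^kb\}}{2^kb},\qquad \mathcal C(K,b)=\sum_{k\ge0}\sqrt{r_k}. \tag{1}
$$

The number $r_k$ records how much total variance arrives before the $K$-th eigenvalue passes $2^kb$. The series always converges.

**Assumption 1 (Target).** $|y_t|\le1$ for all $t$.

This is the only assumption of Theorem 1. The next one describes the leading special case.

**Assumption 2 (Eigenvalues).** There are $\lambda>0$ and $1\le r\le m\le T/2$ such that, for all $t\le T$,

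$$
\mu_K(t)\ge\lambda(t-m),\qquad \mu_{K+1}(T)\le\lambda m,\qquad \operatorname{tr}S_t\le r\lambda(t+m).
$$

This is a sample counterpart of the eigenvalue assumption of BGW. It can be checked on the data and does not involve the target. Taking $t=T$ shows that it implies $K\le3r$.

## 3 Performance of Real-Time Forecasts

Given $K$ and tuning constants $b,m>0$, define

$$
a_t=\mu_K(t)+b,\qquad \Gamma_t=\Big(\frac1m\sum_{s\le t}a_s\|x_s\|^2\Big)^{1/2},\qquad \Omega_t=\sum_{s\le t}(\Gamma_s-\Gamma_{s-1})\,b\,(S_s+bI)^{-1}.
$$

The forecast is

$$
\hat y_t=x_t'(S_t+\Omega_t)^{-1}\sum_{s<t}x_sy_s, \tag{2}
$$

with $\hat y_t=0$ while $S_t=0$. The matrix $b(S_s+bI)^{-1}$ is a smoothed projector on the directions that PCR discards at time $s$. PCR sets the coefficients in the currently discarded directions to zero. Rule (2) instead accumulates a penalty on every direction discarded so far.

**Theorem 1.** *Suppose Assumption 1 holds. For every $b$-admissible $\mathcal V$ and every $\theta\in\mathcal V$, rule (2) satisfies*

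$$
\mathrm{Reg}(\theta)\le\Big(\frac{8b\|\theta\|^2}{\sqrt m}+12\sqrt m\Big)\mathcal C(K,b)+3K\log\Big(1+\frac{\operatorname{tr}S_T}{Kb}\Big).
$$

*In particular, if $b\ge\mu_{K+1}(T)$ and $m\ge bT/\mu_K(T)$, then*

$$
\mathrm{Reg}_K\le20\sqrt m\;\mathcal C(K,b)+3K\log\Big(1+\frac{\operatorname{tr}S_T}{Kb}\Big). \tag{3}
$$

The dimension $p$ does not appear. The rule is linear in the targets, so (3) holds for unbounded targets after multiplication by $\max_ty_t^2$. Section 5 removes the need to know $K$, $b$ and $m$.

The functional (1) is the right one, profile by profile. Fix integers $K,J\ge1$ and numbers $\bar r_0,\dots,\bar r_J$ such that $2^k\bar r_k$ is nondecreasing. Let $\mathcal P$ consist of the data sets that satisfy Assumption 1 and, for some $b>0$,

$$
\mu_{K+1}(T)\le b\le2^{-J}\mu_K(T),\qquad r_k\le\bar r_k\ \ (k\le J),\qquad \operatorname{tr}S_T\le2^J\bar r_Jb.
$$

Put $m=2^{-J}T$ and $\Psi=\sqrt m\sum_{k=0}^J\sqrt{\bar r_k}$.

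**Theorem 2.** *Suppose $\min_k\bar r_k\ge32K$, $\bar r_J\le m$ and $p\ge\min\{T,\ 2^J\bar r_J+\Psi\}$. Then*

$$
c\,\Psi\le\inf_{\text{forecasters}}\ \sup_{\mathcal P}\ \mathrm{Reg}_K\le C\,\Psi .
$$

*The lower bound also holds for the expected regret of randomized forecasters.*

**Corollary 1.** *(i) Under Assumptions 1 and 2, rule (2) with $b=\lambda m$ satisfies*

$$
\mathrm{Reg}(\theta)\le C\sqrt{rm}\,\log(T/m)
$$

*for every $\theta$ in a $b$-admissible subspace with $\lambda\|\theta\|^2\le2$. This includes $\hat\theta_T$.*

*(ii) Suppose $160K\le r\le m\le T/2$ and $p\ge\min\{T,\ C(rT/m+\sqrt{rm}\log(T/m))\}$. Then every forecaster has $\mathrm{Reg}_K\ge c\sqrt{rm}\log(T/m)$ on some data set satisfying Assumptions 1 and 2.*

Two remarks help to read these results.

First, consider the signal regimes of BGW, in which the $K$ leading population eigenvalues are of order $p^\alpha$. The corresponding values in Assumption 2 are $\lambda\asymp p^\alpha$ and $r\asymp K+p^{1-\alpha}$. The usual bound $\mu_{K+1}(T)\lesssim T+p$ corresponds to $m\asymp r+T/p^\alpha$. On any data set that satisfies Assumption 2 with these values,

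$$
\frac{\mathrm{Reg}_K}{T}\lesssim\Bigg(\frac{K+p^{1-\alpha}}{T}+\sqrt{\frac{K+p^{1-\alpha}}{Tp^\alpha}}\Bigg)\log T .
$$

For $\alpha=1$ and $p\ge T$ this is $K\log T/T$. So the near-optimal rate of BGW survives without stationarity, mixing or a small-ball condition, and with leading constant one. Our lower bounds use adversarial sequences and do not exclude faster rates for mixing data.

Second, the eigenvalue *path* matters. If only the final spectrum is restricted, then $\bar r_k=2^{J-k}\bar r_J$, and Theorem 2 gives regret $\sqrt{\bar r_JT}$ whatever the final eigenvalue ratio. A gap helps only if the components are visible during the sample.

We now turn to empirical risk minimization itself. *Recursive PCR* forecasts $y_{t+1}$ by the clipped value of $x_{t+1}'\hat\theta_t$.

**Theorem 3.** *(i) Suppose Assumptions 1 and 2 hold and $\sum_{j\le K}\mu_j(t)\le\kappa\lambda(t+m)$ for all $t$. Then recursive PCR satisfies*

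$$
\mathrm{Reg}_K\le C\sqrt\kappa\;m\log(T/m)\log(rT/m).
$$

*(ii) Let $K=1$, $T\ge C$, $6\le r\le m\le T/\log^4T$ and $p\ge1+rT/m$. On some data set satisfying the conditions of (i) with $\kappa=4$, recursive PCR has*

$$
\mathrm{Reg}_1\ge c\,m\log(T/m)\log(rT/m).
$$

The standard procedure therefore has a deterministic guarantee too. In the setting of (ii) it loses a factor $\sqrt{m/r}\,\log(rT/m)$ to rule (2). Ridge regression does not benefit from the gap at all.

**Proposition 1.** *Let $K=1$, $4\le r\le m\le T/2$ and $p\ge T$. On one data set satisfying Assumptions 1 and 2, recursive ridge regression and the Vovk–Azoury–Warmuth forecaster have $\mathrm{Reg}_1\ge c\sqrt{rT}$ for every fixed penalty $\gamma I$.*

## 4 Proof of Main Result

Initial periods with $x_t=0$ contribute no regret, so we assume $x_1\ne0$. Write $A_t=S_t+\Omega_t$ and

$$
D=\sum_{t\le T}\frac{\Gamma_t-\Gamma_{t-1}}{a_t}.
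$$

We start from the standard decomposition for forecasts of the form (2).

**Lemma 2.** *For every $\theta$, $\ \mathrm{Reg}(\theta)\le\theta'\Omega_T\theta+\sum_ty_t^2\,x_t'A_t^{-1}x_t$.*

Three propositions control the right-hand side when a $b$-admissible $\mathcal V$ exists. The first bounds the penalty paid by the benchmark.

**Proposition 2.** *$\theta'\Omega_T\theta\le4b\|\theta\|^2D$ for all $\theta\in\mathcal V$.*

The second bounds the leverages. The usual log-determinant argument would charge all $p$ eigenvalues, whereas here only the first $K$ are charged.

**Proposition 3.** *$\sum_tx_t'A_t^{-1}x_t\le6mD+3\sum_{j\le K}\log(1+\mu_j(T)/b)$.*

The third relates $D$ to the profile.

**Proposition 4.** *$D\le2\,\mathcal C(K,b)/\sqrt m$.*

Inserting these bounds in Lemma 2 and using the concavity of the logarithm gives the first claim of Theorem 1. For (3), note that $\mu_K(T)\|\hat\theta_T\|^2\le\|\mathbf X_T\hat\theta_T\|^2\le T$. Hence $b\|\hat\theta_T\|^2\le m$. ∎

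## 5 Extensions

### 5.1 Unknown parameters and structural breaks

**Theorem 4.** *Under Assumption 1 there is a forecaster, using only $T$ and running in time polynomial in $p$ and $T$, with the following property. Take any window $I$ of $n$ consecutive periods, and compute all quantities from that window alone. Take any $K$, any $b\ge\mu_{K+1}(n)$ with $b\le\operatorname{tr}S_n\le T^2b$, and any $m\in[1,T]$ with $m\ge bn/\mu_K(n)$. Then the regret on $I$ against PCR fitted on $I$ is at most*

$$
C\Big[\sqrt m\,\mathcal C(K,b)+K\log\Big(1+\frac{\operatorname{tr}S_n}{Kb}\Big)+\log T\Big].
$$

In Theorem 2 we have $\Psi\ge\sqrt m\,(J+1)\ge c\log T$, so this one forecaster attains all of those minimax rates. Summing over windows allows the loadings, the coefficients and the number of components to break at unknown dates.

### 5.2 Signals below the noise level

If $p^{1-\alpha}\gg T$, the lengths $\|u_t\|^2$ alone can exceed the signal eigenvalues. It turns out that only inner products between distinct periods need to be small.

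**Corollary 2.** *Let Assumption 1 hold and $1\le m\le T/6$. For a $K$-dimensional subspace $\mathcal V$, let $E$ be $\mathbf U_T\mathbf U_T'$ with its diagonal set to zero. Suppose $\|E\|\le\lambda m$, $\|f_t\|^2\le\lambda m$ and $\mathbf F_t'\mathbf F_t\succeq\lambda(t-m)I$ for all $t$. Then a forecaster using only $K,\lambda,m$ has $\mathrm{Reg}(\theta)\le Cm\log(T/m)$ for all $\theta\in\mathcal V$ with $\lambda\|\theta\|^2\le2$.*

The forecaster overwrites the diagonal of the Gram matrix, a device familiar from heteroskedastic PCA (Zhang, Cai and Wu, 2022). If $\lambda\asymp p^\alpha$ and $\|E\|\lesssim T+\sqrt{pT}$, as for independent Gaussian noise, the condition on $E$ allows $m/T\asymp p^{-\alpha}+p^{1/2-\alpha}T^{-1/2}$. For $\alpha\ge1/2$ this tends to zero as $p,T\to\infty$, however fast $p$ grows.

### 5.3 Stationary data without mixing

Let the data be strictly stationary with finite second moments, and let $R(\theta)=\mathbb E(y_t-x_t'\theta)^2$. Let $\theta_K$ minimize $R$ over the leading $K$-dimensional eigenspace $\mathcal V$ of $\Sigma=\mathbb Ex_tx_t'$. Let $\bar y_T$ be the average of the $T$ clipped forecasts of $y_T$ obtained by starting rule (2), with $b=\lambda m$, at dates $1,\dots,T$. This is the usual averaging device for turning regret into risk.

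**Corollary 3.** *Suppose Assumption 1 holds and the $K$-th eigenvalue of $\Sigma$ is at least $\lambda/2$. Suppose that, with probability at least $1-\delta$, Assumption 2 holds and $\mathcal V$ is $\lambda m$-admissible. Then*

$$
\mathbb E(y_T-\bar y_T)^2\le R(\theta_K)+C\,\frac{\sqrt{rm}\,\log(T/m)}{T}+4\delta .
$$

The left-hand side is the error on the next observation of the same series. The approximation error $R(\theta_K)-\min_\theta R(\theta)$ enters with constant one, where the bound of BGW has constant two.

## 6 Conclusions

How closely the in-sample fit of PCR can be matched in real time is governed by the sample eigenvalue paths, and no probability model is needed. Over the profiles of Theorem 2, the functional (1) gives the minimax regret up to constants. A ridge rule that accumulates a penalty on the discarded directions attains it. Recursive PCR, which imposes a hard constraint, does not attain it in general.

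## A Proofs

*Proof of Lemma 1.* We have $\mathbf X_t\mathbf X_t'=\mathbf F_t\mathbf F_t'+\mathbf U_t\mathbf U_t'$ and $\|\mathbf U_t\|^2\le b$. Weyl's inequality gives (i).

For any $w$, $\|\mathbf X_tPw\|\le\|\mathbf X_tw\|+\sqrt b\|w\|$. Hence

$$
(\mu_K(t)-b)P\preceq PS_tP\preceq2(S_t+bI).
$$

Adding $2bP\preceq2(S_t+bI)$ gives $(\mu_K(t)+b)P\preceq4(S_t+bI)$. Since $\theta\theta'\preceq\|\theta\|^2P$, part (ii) follows. ∎

*Proof of Lemma 2.* Let $z_t=\sum_{s\le t}x_sy_s$, $q_t=z_t'A_t^{-1}z_t$, $q_0=0$ and $A_0=0$. Expanding,

$$
q_t=z_{t-1}'A_t^{-1}z_{t-1}+2y_t\hat y_t+y_t^2x_t'A_t^{-1}x_t.
$$

Put $w=A_t^{-1}z_{t-1}$. Since $A_{t-1}\preceq A_t-x_tx_t'$,

$$
q_{t-1}\ge2w'z_{t-1}-w'A_{t-1}w\ge z_{t-1}'A_t^{-1}z_{t-1}+\hat y_t^2 .
$$

Thus $\hat y_t^2-2y_t\hat y_t\le q_{t-1}-q_t+y_t^2x_t'A_t^{-1}x_t$. Sum over $t$ and use $-q_T\le\theta'A_T\theta-2\theta'z_T$. ∎

*Proof of Proposition 2.* Apply Lemma 1(ii) to each term of $\Omega_T$. ∎

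*Proof of Proposition 3.* Fix $t$. Write $\mu_j=\mu_j(t)$ and $\mu_j^-=\mu_j(t-1)$, and let $v_j$ be the eigenvectors of $S_t$. The resolvents decrease in time, so $A_t\succeq S_t+\Gamma_tb(S_t+bI)^{-1}$. The eigenvalue of the right-hand side at $v_j$ is at least $\Gamma_t/3$ if $\mu_j\le2b$. Otherwise it is at least $2(\mu_j+b)/3$. Therefore

$$
x_t'A_t^{-1}x_t\le\frac{3\|x_t\|^2}{\Gamma_t}+\frac32\sum_{j:\,\mu_j>2b}\frac{(v_j'x_t)^2}{\mu_j+b}. \tag{4}
$$

Since $a_t\|x_t\|^2=m(\Gamma_t^2-\Gamma_{t-1}^2)$, the first term is at most $6m(\Gamma_t-\Gamma_{t-1})/a_t$.

By Lemma 1(i), the second term involves only indices $j\le K$. Suppose first that the $\mu_j$ are distinct. The matrix determinant lemma gives

$$
\prod_{i\le p}\frac{z-\mu_i^-}{z-\mu_i}=1+\sum_{j\le p}\frac{(v_j'x_t)^2}{z-\mu_j}.
$$

Define $w_1,\dots,w_K$ by the partial fraction expansion

$$
\prod_{i\le K}\frac{z-\mu_i^-}{z-\mu_i}=1+\sum_{j\le K}\frac{w_j}{z-\mu_j}. \tag{5}
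$$

Comparing residues gives, for $j\le K$,

$$
(v_j'x_t)^2=w_j\prod_{i>K}\frac{\mu_j-\mu_i^-}{\mu_j-\mu_i}.
$$

The product is positive, so $w_j\ge0$. Interlacing gives $\mu_i^-\ge\mu_{i+1}$, so the product is bounded by a telescoping one, equal to $\mu_j/(\mu_j-\mu_{K+1})$. This is at most $2$ when $\mu_j>2b$. Evaluating (5) at $z=-b$ now yields

$$
\sum_{j:\,\mu_j>2b}\frac{(v_j'x_t)^2}{\mu_j+b}\le2\Big(1-\prod_{i\le K}\frac{\mu_i^-+b}{\mu_i+b}\Big)\le2\sum_{i\le K}\log\frac{\mu_i+b}{\mu_i^-+b}.
$$

For repeated eigenvalues, add to both $S_t$ and $S_{t-1}$ a small positive matrix that is diagonal in the basis $(v_j)$ and separates them, and pass to the limit. Summing (4) over $t$ completes the proof. ∎

*Proof of Proposition 4.* Let $I_0=\{t:\mu_K(t)\le b\}$, and let $I_k=\{t:2^{k-1}b<\mu_K(t)\le2^kb\}$ for $k\ge1$. These sets are intervals. On $I_k$ we have $a_t\in[a,2a]$ for some $a\ge2^{k-1}b$, and $\sum_{I_k}\|x_t\|^2\le2^kb\,r_k$. So $\Gamma_t$ increases by at most $(2a\,2^kb\,r_k/m)^{1/2}$ over $I_k$. Dividing by $a$ shows that $I_k$ contributes at most $2\sqrt{r_k/m}$ to $D$. ∎

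*Proof of Theorem 2.* For $k>J$ we have $r_k\le2^{J-k}\bar r_J$, so $\sqrt m\,\mathcal C(K,b)\le4\Psi$. Also

$$
K\log(1+2^J\bar r_J/K)\le KJ+\bar r_J\le2\Psi.
$$

The upper bound follows from (3).

For the lower bound we repeatedly tilt the leading direction towards noise that has already been observed. Take $b=1$, $\epsilon=10^{-3}$, $n=\lfloor m/16\rfloor\ge m/32$, $s_k=2^k\bar r_k$ and $s_{-1}=0$. Set

$$
E_k=\epsilon(s_k-s_{k-1}),\qquad N_k=\big\lceil10E_k+\sqrt{n2^{-k}E_k}\,\big\rceil .
$$

Reserve coordinate vectors $e_0,\dots,e_{K-1}$. Each level $k=0,\dots,J$ has three phases.

1. *Noise.* For $N_k$ periods, $x_t$ is $\sqrt{E_k/N_k}$ times a fresh coordinate vector and $y_t$ is an independent random sign. Let $d_k$ be the vector of length $\sqrt{\epsilon2^{-k}}$ in the direction of $\sum y_tx_t$, summed over this phase, with $d_k=0$ if $E_k=0$. Put $v_k=e_0+\sum_{l\le k}d_l$ and $v=v_J$.
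2. *Signal.* For $2^{k+1}n$ periods, $x_t=v_k/\sqrt n$ and $y_t=\|v_k\|^2/\|v\|^2$. These targets are nonrandom, because the $d_l$ are orthogonal and have fixed lengths. At level $J$ we use $x_t=(v+z)/\sqrt n$ instead, with $z$ defined below.
3. *Other components.* For $j=1,\dots,K-1$ there is one period with $x_t=2^{(k+1)/2}e_j$ and $y_t=0$.

The signal phases last at most $T/4$ periods in total. Since $s_J\le T$, the other phases last at most $K(J+1)+10\epsilon T+\sqrt{2n\epsilon T}\le T/4$ periods. We fill the remaining periods with zeros. The construction uses $K+\sum_kN_k\le\min\{T,s_J+\Psi\}$ coordinates.

*The leading eigenspace.* Let $\mathcal V=\operatorname{span}(v,e_1,\dots,e_{K-1})$. Consider the periods before the last signal phase. Their noise rows form a matrix of squared norm at most $1/10$. In the signal phase of level $k$ we have $u_t=-(I-P)\sum_{l>k}d_l/\sqrt n$. For a unit vector $w$, Young's convolution inequality gives

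$$
\sum_{k<J}2^{k+1}\Big(\sum_{l>k}d_l'w\Big)^2\le2\epsilon\Big(\sum_{j\ge1}2^{-j/2}\Big)^2\le12\epsilon .
$$

So over these periods $\|\sum u_tu_t'\|\le1/8$. With $\bar v=v/\|v\|$, we also have $\sum(x_t'\bar v)^2\le2^{J+1}\|v\|^2$. Hence $h=\sum(x_t'\bar v)u_t$ satisfies $\|h\|^2\le2^{J+1}\|v\|^2/8$.

Choose $z=-h/(2^{J+1}\|v\|)$, which is orthogonal to $\mathcal V$. The last signal phase then cancels $h$ exactly, so $S_T$ leaves $\mathcal V$ invariant. That phase adds at most $2^{J+1}\|z\|^2\le1/8$ to $\|\sum u_tu_t'\|$. The eigenvalues of $S_T$ are thus at least $2^{J+1}$ on $\mathcal V$ and at most $1/4$ on its complement. So $\mathcal V$ is the leading eigenspace.

*The profile.* At the end of level $k$ we have $\mu_K(t)\ge2^{k+1}$ and

$$
\operatorname{tr}S_t\le\epsilon s_k+8K2^k\le(\epsilon+1/4)s_k. \tag{6}
$$

So the data belong to $\mathcal P$ for every choice of signs.

*The regret.* The vector $\theta=\sqrt n\,v/\|v\|^2\in\mathcal V$ fits every period outside the noise phases exactly. Over the noise phase of level $k$,

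$$
\sum y_tx_t'\theta=G_k:=\frac{\sqrt{n\epsilon2^{-k}E_k}}{\|v\|^2},\qquad \sum(x_t'\theta)^2=\frac{G_k^2}{N_k}\le G_k .
$$

The loss of $\theta$ there is at most $N_k-G_k$, while every forecaster has expected loss at least $N_k$. PCR fits at least as well as $\theta$, so

$$
\mathbb E\,\mathrm{Reg}_K\ge c\sqrt m\sum_{k\le J}\sqrt{2^{-k}(s_k-s_{k-1})}.
$$

Finally, $\sqrt{\bar r_k}\le\sum_{l\le k}2^{-(k-l)/2}\sqrt{2^{-l}(s_l-s_{l-1})}$. Summing over $k$ shows that the last display is at least $c\Psi$. ∎

*Proof of Corollary 1.* (i) If $\mu_K(t)\le2^k\lambda m$, then $t\le(2^k+1)m$. Hence $r_k\le\min\{3r,\ 2rT/(2^km)\}$, and $\mathcal C(K,b)\le C\sqrt r\log(T/m)$. The function $K\mapsto K\log(1+a/K)$ is increasing and $K\le3r$, so the logarithmic term in Theorem 1 is at most $Cr\log(T/m)$. Since $b\|\theta\|^2\le2m$ and $r\le m$, the bound follows. It covers $\hat\theta_T$ because $\mu_K(T)\ge\lambda T/2$.

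(ii) Choose $J$ with $m_0=2^{-J}T\in(m/2,m]$. Use the preceding construction with $\bar r_k=r/5$, and take $\lambda=1/m_0$. Levels $0,\dots,k$ last at most $2^km_0$ periods in total. We have $\mu_K(t)\ge2^k$ during level $k\ge1$, and $\mu_K(t)\ge2^{J+1}$ after level $J$. So $\mu_K(t)\ge\lambda(t-m)$ for all $t$. From the start of level $k$ we have $t+m\ge2^km_0/16$, so (6) gives $\operatorname{tr}S_t\le r\lambda(t+m)$. Also $\mu_{K+1}(T)\le1\le\lambda m$. Thus Assumption 2 holds, and $\Psi\asymp\sqrt{rm}\log(T/m)$. ∎

The proof of Theorem 3 compares PCR with least squares on the $f_t$.

**Lemma 3.** *Let $\mathcal V$ be $b$-admissible and $\mu_K(t)>b$. Let $\beta_t$ and $\Pi$ be the least squares coefficient and the projector for regressing $\mathbf y_t$ on $\mathbf F_t$. Let $\hat\Pi$ project on the $K$ leading eigenvectors of $G=\mathbf X_t\mathbf X_t'$. Then*

$$
\|\hat\Pi-\Pi\|\le\frac b{\mu_K(t)},\qquad \|\mathbf F_t(V'\hat\theta_t-\beta_t)\|\le\frac{2b\sqrt t}{\mu_K(t)}.
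$$

*Proof.* Both projectors have rank $K$, so $\|\hat\Pi-\Pi\|=\|(I-\Pi)\hat\Pi\|$. With $G^+$ the pseudoinverse, $(I-\Pi)\hat\Pi=(I-\Pi)\mathbf U_t\mathbf U_t'G^+\hat\Pi$. This gives the first bound. Since $\hat\theta_t=\mathbf X_t'G^+\hat\Pi\mathbf y_t$, we have

$$
\mathbf F_t(V'\hat\theta_t-\beta_t)=(\hat\Pi-\Pi-\mathbf U_t\mathbf U_t'G^+\hat\Pi)\,\mathbf y_t,
$$

which gives the second. ∎

*Proof of Theorem 3(i).* Scale so that $\lambda=1$. We may assume $\kappa\le r$, and the hypotheses imply $K\le3\kappa$. Let $\mathcal V$ be the leading eigenspace of $S_T$. The first $t_0=\lceil8m\rceil$ periods cost at most $36m$.

Divide the later dates $t<T$ into $O(\log(T/m))$ epochs $[n,2n)$ with $n=2^it_0$. On such an epoch,

$$
\mu_K(t)\ge\tfrac78t,\qquad \mathbf F_t'\mathbf F_t\succeq\tfrac34tI,\qquad \sum\|f_{t+1}\|^2\le3\kappa n,\qquad \sum\|u_{t+1}\|^2\le3rn.
$$

Decompose

$$
x_{t+1}'\hat\theta_t=f_{t+1}'\beta_t+f_{t+1}'(V'\hat\theta_t-\beta_t)+u_{t+1}'\hat\theta_t .
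$$

The clipped loss is $4$-Lipschitz in the forecast. It therefore suffices to bound the regret of the clipped first term and the absolute sums of the other two.

*First term.* Let $e$ be its forecast error and $\ell=f_{t+1}'(\mathbf F_t'\mathbf F_t)^{-1}f_{t+1}$. The residual sum of squares of the regression on $f$ increases by $e^2/(1+\ell)$, and its final value is that of $\hat\theta_T$. The clipped loss is at most $\min(e^2,4)\le e^2/(1+\ell)+4\ell$. The terms $4\ell$ sum to at most $C\kappa$ per epoch.

*Second term.* Lemma 3 gives $\|V'\hat\theta_t-\beta_t\|\le Cm/n$. By Cauchy–Schwarz, the absolute sum over an epoch is at most $C\sqrt\kappa\,m$.

*Third term.* Let $P_t$ be the projector on the $K$ leading eigenvectors of $S_t$. Since $\|\hat\theta_t\|^2\le2$, the absolute sum over an epoch is at most $\sqrt{2n}\,Z$, where $Z^2=\sum\|P_tu_{t+1}\|^2$.

Put $h_t=\sum_{j\le K}\mu_j(t)$. For $n\le s\le t$ let $\Delta=S_t-S_s$. Then

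$$
\|(I-P_t)\Delta^{1/2}\|^2\le\mu_{K+1}(t)\le m,\qquad \|\Delta^{1/2}P_s\|_F^2=\operatorname{tr}(P_sS_t)-h_s\le h_t-h_s .
$$

Writing $(I-P_t)\Delta P_s$ in the eigenbases of $S_t$ and $S_s$ gives $\|(I-P_t)P_s\|_F\le\|(I-P_t)\Delta P_s\|_F/(\mu_K(s)-m)$. Hence

$$
\|P_t-P_s\|_F^2\le4m(h_t-h_s)/n^2 . \tag{7}
$$

Split $[0,3\kappa n)$ into $2^l$ equal cells. Let $\pi_l(t)$ be the first date of the epoch at which $h$ lies in the cell of $h_t$. With $L=\lceil\log_2(rn/m)\rceil$, write

$$
P_t=P_n+\sum_{l=1}^L\big(P_{\pi_l(t)}-P_{\pi_{l-1}(t)}\big)+\big(P_t-P_{\pi_L(t)}\big).
$$

We bound $\sum_t\|M_tu_{t+1}\|^2$ for each of these $L+2$ summands $M_t$, using $\sum u_tu_t'\preceq m(I-P)$.

- For $P_n$, the relation $\mu_K(n)P_n\preceq S_n$ gives $\|(I-P)P_n\|_F^2\le Km/\mu_K(n)$. The sum is at most $C\kappa m^2/n$.
- The $l$-th increment is constant on each of $2^l$ cells. By (7) its squared Frobenius norm is at most $24\kappa m2^{-l}/n$. The sum is at most $24\kappa m^2/n$.
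- For the remainder, (7) bounds the sum by $3rn\cdot12\kappa m2^{-L}/n\le36\kappa m^2/n$.

So $Z\le C(L+2)\sqrt\kappa\,m/\sqrt n$. Each epoch costs at most $C\sqrt\kappa\,m\log(rT/m)$, and the claim follows. ∎

*Proof of Theorem 3(ii).* Put $\rho=r/4$, $g=\lfloor m/r\rfloor$ and $N=\lfloor T/(2g)\rfloor$, so that $rT/(4m)\le N\le rT/m$. For $i\le N$ let

$$
w_i=\frac1\pi\sum_{j=1}^N\frac{e_j}{i-j+1/2}.
$$

The matrix $W$ with rows $w_i'$ has norm at most one, because it is a section of a convolution operator whose symbol has modulus one. Its absolute row and column sums are at most $H=2\log N$. Set $i_0=\lceil10rH^3\rceil$.

Stage $i=1,\dots,N$ starts with $g$ periods in which $(x_t,y_t)=(2e_0+\sqrt\rho\,e_i,\ 1)$. If $i\ge i_0$, it continues with $g$ *test* periods in which $(x_t,y_t)=(\sqrt\rho\,w_i,\ -1)$. If $i<i_0$, these $g$ periods are zero. Any periods left at the end are also zero.

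The subspace spanned by $e_0$ is $2g\rho$-admissible, and $2g\rho\le m/2$. Also $t\le\sum_{s\le t}f_s^2\le4t$ and $\|x_t\|^2\le r$. So the conditions of (i) hold with $\lambda=1$ and $\kappa=4$. Least squares on $f_t$ has coefficient $1/2$, and its residual sum of squares equals the number of test periods. By Lemma 3, that of $\hat\theta_T$ is larger by at most $m$.

Suppose $t+1$ is a test period of stage $i$. Then $\mu=\mu_1(t)\in[4gi,5gi]$, and Lemma 3 gives $e_0'\hat\theta_t\ge1/2-\rho/i\ge1/4$. The eigenvector equation gives

$$
\hat\theta_t=(e_0'\hat\theta_t)(e_0+z),\qquad z=2g\sqrt\rho\,(\mu I-B)^{-1}\sum_{j\le i}e_j,\qquad B=\sum_{s\le t}u_su_s'.
$$

The absolute row sums of $B/\mu$ are at most $g\rho(1+H^2)/(4gi)\le1/(80H)$. By the Neumann series,

$$
z=\frac{2g\sqrt\rho}{\mu}\Big(\sum_{j\le i}e_j+\zeta\Big),\qquad \|\zeta\|_\infty\le\frac1{40H}.
$$

Now $w_i'\sum_{j\le i}e_j\ge(\log i)/\pi$ and $|w_i'\zeta|\le1/40$. So the forecast is at least $r\log i/(160i)$. This number is below one, so the bound survives clipping. The target is $-1$, and therefore

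$$
\mathrm{Reg}_1\ge\frac{gr}{80}\sum_{i=i_0}^N\frac{\log i}{i}-m\ge c\,m\log(N/i_0)\log N-m .
$$

Since $T/m\ge\log^4T$, we have $N/i_0\ge c(T/m)^{1/4}$. The claim follows for $T$ large enough. ∎

*Proof of Proposition 1.* For $i\le n=\lfloor T/3\rfloor$, present in turn

$$
(2e_0,\ 1),\qquad(\sqrt{r/2}\,e_i,\ 1),\qquad(\sqrt{r/2}\,e_i,\ -1),
$$

and pad with zeros. Assumption 2 holds with $\lambda=1$, and PCR has loss $2n$. For either rule, the first error in triple $i$ is at least $\gamma/(\gamma+4i)$. The second forecast is zero, and the third is at least $r/(2r+2\gamma)$. Hence

$$
\mathrm{Reg}_1\ge\sum_{i\le n}\Big(\frac{\gamma}{\gamma+4i}\Big)^2+\frac{nr}{r+\gamma}.
$$

The first term is at least $c\sqrt{rT}$ if $\gamma\ge\sqrt{rT}$. Otherwise the second term is. ∎

*Proof of Theorem 4.* Index experts by dates $t_1\le s\le T$, a rank $K\le T$, and integers $i,l$ with $|i|,|l|\le3\log_2T+2$. Such an expert runs the clipped rule (2) from date $t_1$, with tuning $b'=2^i\|x_s\|^2$ and $m'=2^l$, and with the targets before $s$ replaced by zero. Its forecasts before $s$ are zero whatever $b'$ is, so it is a real-time rule. If $x_s=0$ it always forecasts zero.

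Aggregate by exponential weights, letting each expert copy the aggregate before its date $t_1$ (Freund et al., 1997). The squared loss on $[-1,1]$ is $1/8$-exp-concave. So, at every date, the cumulative loss of the aggregate exceeds that of any of the $M$ experts by at most $8\log M\le C\log T$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Given a window, let $t_1$ be its first date and $s$ its first date with $\|x_s\|^2\ge b/T^3$. Then $b/\|x_s\|^2\in[T^{-2},T^3]$, so some expert has $b'\in[b,2b)$ and $m'\in[2m,4m)$. By (1), $\mathcal C(K,b')\le\sqrt2\,\mathcal C(K,b)$.

The PCR coefficient $\theta$ of the window has $b\|\theta\|^2\le m\le T$, so $|x_t'\theta|\le1/T$ before $s$. Replacing those targets by zero therefore changes the regret against $\theta$ by at most $2$. Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* Replace the diagonal entries of $\mathbf X_T\mathbf X_T'$ by $2\lambda m$. The result is $\mathbf F_T\mathbf F_T'+\tilde E$, where

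$$
\tilde E=E+2\lambda mI-\operatorname{diag}(\|f_t\|^2),\qquad 0\preceq\tilde E\preceq3\lambda mI.
$$

It is therefore the Gram matrix of vectors $\tilde x_t=(f_t,\tilde u_t)$. These satisfy Assumption 2 with $(r,m)$ replaced by $(2m,3m)$, and their first $K$ coordinates span a $3\lambda m$-admissible subspace. At date $t$, rule (2) depends on the predictors only through their inner products up to $t$. So it can be run on the $\tilde x_t$ in real time, and Corollary 1(i) applies. ∎

*Proof of Corollary 3.* By convexity and stationarity,

$$
\mathbb E(y_T-\bar y_T)^2\le R(\theta_K)+\mathbb E\,\mathrm{Reg}(\theta_K)/T,
$$

where the regret is that of the clipped rule started at date $1$. Since $\theta_K'\Sigma\theta_K\le1$, we have $\lambda\|\theta_K\|^2\le2$. Use Corollary 1(i) on the stated event, and $\mathrm{Reg}(\theta_K)\le4T$ outside it. ∎
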